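\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Imag}{Im}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Adaptive Spectrum Slicing for Sparse Hermitian Eigenproblems:\\
Nearly Quadratic Time under a Density Bound\\ or on Well-Shaped Two- and Three-Dimensional Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

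\begin{document}
\maketitle

\begin{abstract}
Filtered subspace iteration is expensive when many eigenpairs are wanted: wide slices raise the cost of orthogonalization, and narrow slices raise the cost of filtering. We remove this trade-off for two classes of Hermitian matrices of order $n$ with $O(n)$ nonzeros and norm at most one. In the first class, every interval of length $n^{-0.28}$ contains $O(n^{0.72})$ eigenvalues. In the second, the entries are arbitrary and the graph is planar or is a well-shaped three-dimensional mesh of bounded degree. For both classes we compute all eigenvalues and eigenvectors to backward error $\varepsilon$, with high probability, in $n^2\operatorname{polylog}(n/\varepsilon)$ bit operations. This is the size of the output up to logarithmic factors, and no eigenvalue gap is assumed. Each slice is solved from a sparse sketch, without spurious eigenvalues. The first algorithm uses only matrix--vector products, and carries eigenvectors of many slices in a single Chebyshev recurrence. The second uses rational filters. Both extend to interior intervals.
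\end{abstract}

\noindent\textbf{Keywords.} Spectrum slicing, Polynomial filtering, Sparse sketching, Spurious eigenvalues, Interior eigenvalue problems, Bit complexity

\section{Introduction}

Many simulations need a fixed fraction of the eigenpairs of a large sparse Hermitian matrix. In Kohn--Sham density-functional theory, the number of occupied states and the dimension of the Hamiltonian both grow linearly with the number of atoms. The output then has quadratic size, while keeping the computed vectors orthogonal has cubic cost. Spectrum slicing \cite{SCS,EVSL} reduces this cost by treating short spectral intervals separately. It is natural to ask whether slicing can bring the total cost down to the size of the output.

Let $A\in\mathbb C^{n\times n}$ be Hermitian with $\|A\|\le1$, eigenvalues $\lambda_1\le\dots\le\lambda_n$, and orthonormal eigenvectors $v_1,\dots,v_n$. For $[a,b]\subset[-1,1]$, the \emph{interior eigenvalue problem} asks for all solutions of
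\begin{equation}\label{problem}
Av_i=\lambda_iv_i,\qquad \lambda_i\in[a,b].
\end{equation}
Full diagonalization is the case $[a,b]=[-1,1]$. We are interested in high accuracy, so the cost may depend on the tolerance $\varepsilon$ only through $\log(1/\varepsilon)$. We count bit operations, which accounts for numerical stability.

Dense matrices can be diagonalized in $\Ot(n^\omega)$ operations \cite{BGKS,Shah}, where $\omega$ is an exponent for matrix multiplication and $\Ot$ hides logarithmic factors. One may take $\omega=2.38$ \cite{CW}, and the bound $9/4$ has recently been announced \cite{OAI}. For matrices of off-diagonal rank $k$, structured divide-and-conquer \cite{VXCB} needs $\Ot(k^2n)$ arithmetic operations, and $\Ot(kn)$ more for each explicit eigenvector. For all eigenvectors this gives $n^{5/2}$ on two-dimensional grids and $n^{8/3}$ on three-dimensional grids. The Lanczos process tridiagonalizes a sparse matrix in $O(n\nnz(A))$ exact operations, but loses orthogonality in finite precision. Even for a single linear system, the corresponding bit complexity was attained only recently, by Kelner \cite{Kelner}, after the work of Peng and Vempala \cite{PV}.

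Filtering methods apply a rational function \cite{SS,FEAST} or a polynomial \cite{EVSL,JZ} of $A$ to a block of vectors and then perform a Rayleigh--Ritz step. Our starting point is the method AdaPolySI of Xu, Ni, Li, and Zhang \cite{XNLZ}. It evaluates a damped Chebyshev expansion of a step function by Clenshaw's algorithm, adapts the degree, and screens spurious Ritz values by their residuals. Its initial degree is inversely proportional to the angular width of the interval, and its experiments show that low degrees shift the work to the dense stages. Slicing with such filters faces a similar conflict. Suppose that $\nnz(A)=O(n)$ and that an evenly distributed spectrum is cut into $L$ slices. Filtering then costs about $n^2L$ and orthogonalization about $n^3/L$, so the best total is $n^{5/2}$. Fast matrix multiplication lowers this only to $n^{2+(\omega-2)/(\omega-1)}$.

In this paper, we obtain the exponent $2$ in two settings. Both algorithms are randomized. Up to an error $\varepsilon$ in the vectors, they return the exact solution of \eqref{problem} for a matrix within $\varepsilon$ of $A$.
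\begin{enumerate}
\item \emph{Bounded density, arbitrary sparsity pattern} (Theorem~\ref{thm:poly} and Corollary~\ref{cor:density}). Let a matrix--vector product (MV) cost $M\ge n$. If every interval of length $n^{-0.28}$ contains $\Ot(n^{0.72})$ eigenvalues, then polynomial filtering diagonalizes $A$ in $\Ot(nM)$ bit operations. If every interval of length $n^{-1/2}$ contains $\Ot(n^{1/2})$ eigenvalues, classical matrix multiplication suffices.
\item \emph{Meshes, arbitrary spectrum} (Theorem~\ref{thm:mesh}). If the graph of $A$ is planar or is a well-shaped three-dimensional mesh of bounded degree, then $A$ can be diagonalized in $\Ot(n^2)$ bit operations. The planar case needs only classical multiplication. The three-dimensional case needs $\omega\le5/2$.
\end{enumerate}
Multiple and clustered eigenvalues are allowed. To our knowledge, no nearly quadratic bound for all eigenvectors at high accuracy was known in either setting. We do not prove such a bound for every sparse matrix.

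Two ideas are used. First, each slice is solved from three small matrices $\Omega^*\rho(A)A^s\Omega$, $s=0,1,2$, where $\rho$ is the filter and $\Omega$ is sparse. No tall block is ever orthogonalized or rotated. Second, eigenvectors from different slices are computed in superposition. One Clenshaw recurrence filters a \emph{different} vector for each slice and returns the sum of the results. A second recurrence separates the sum, since its terms occupy different parts of the spectrum. All slices together then need only a constant multiple of the MVs of one slice.

Several ingredients are known. Fourier analysis of a single trajectory goes back to \cite{FFS}, and filter diagonalization \cite{WN,MT} obtains small eigenproblems for many windows from one sequence of moments. The closest work is Lin's spectrum sweeping \cite{Lin}, analyzed in \cite{MHKL}. It reuses one random block across the spectrum and computes the smoothed \emph{spectral density} in quadratic time for evenly distributed spectra. Structured starting blocks are used in \cite{EGGSV,PV}. Our extraction combines the folded spectrum idea \cite{WZ} with a regularized Gram matrix; see \cite{ELN} for a related thresholding analysis and \cite{JL} for another way to remove spurious Ritz values. The two recurrences are the forward and adjoint transforms of a Chebyshev filter bank \cite{HVG}, and their combination follows the principle of frequency-division multiplexing.

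Section~\ref{sec:prelim} fixes the framework and the filters. Section~\ref{sec:poly} develops and analyzes the polynomial algorithm. Section~\ref{sec:mesh} treats matrices from meshes, and Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the spectral norm, $X^*$ for the conjugate transpose, $X^+$ for the pseudoinverse, and $X_{:,l}$ for the $l$-th column. Eigenvalues are counted with multiplicity. The tolerance $\varepsilon$ and the failure probability $\delta$ lie in $(0,1/2)$, and $\Ot$ hides a fixed power of $\log(n/(\varepsilon\delta))$. The symbol $\omega\le3$ denotes any fixed number larger than the exponent of matrix multiplication; $\omega=3$ corresponds to the classical product.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spectrum slicing framework}

All numbers, including $a$ and $b$, are stored with $\Ot(1)$ bits. We assume that $Ax$ can be computed with error $2^{-w}\|x\|$ in $M(w+\log n)^{O(1)}$ bit operations, where $M\ge n$ is known. For a sparse matrix, $M=n+\nnz(A)$. Random real numbers are generated to working precision, and their truncation is counted as a rounding error.

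\begin{definition}
Let $\Lambda$ be real and diagonal. The pair $(\Lambda,V)$ is an \emph{$\varepsilon$-solution} of \eqref{problem} if there are a Hermitian $A'$ and a matrix $V^\circ$ with orthonormal columns such that
\[
\|A-A'\|\le\varepsilon,\qquad \|V-V^\circ\|\le\varepsilon,\qquad A'V^\circ=V^\circ\Lambda,
\]
and $\Lambda$ lists exactly the eigenvalues of $A'$ in $[a,b]$. If $\Lambda$ instead lists all $n$ eigenvalues of $A'$, the pair is an \emph{$\varepsilon$-diagonalization}.
\end{definition}

A \emph{slice} is an open interval $(\xi,\xi')\subset(-3,3)$. Its endpoints are called cuts. Accurate results from disjoint slices can be joined without orthogonalization.

\begin{lemma}\label{lem:join}
Suppose that a family of disjoint slices contains all eigenvalues in $[a,b]$. For each slice $j$, let $V_j^\circ$ be an orthonormal basis of its invariant subspace. Let each column of $V_j$ be within $\varepsilon/\sqrt n$ of the corresponding column of $V_j^\circ$, and let $\Lambda_j$ be real and diagonal with $\|(V_j^\circ)^*AV_j^\circ-\Lambda_j\|\le\varepsilon$. Then the pairs in $(\Lambda_j,V_j)$ with values in $[a,b]$ form an $\varepsilon$-solution. If the slices contain the whole spectrum, all pairs together form an $\varepsilon$-diagonalization.
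\end{lemma}

\begin{proof}
The invariant subspaces are mutually orthogonal. Define $A'$ by $A'V_j^\circ=V_j^\circ\Lambda_j$ on these subspaces and by $A'=A$ on their orthogonal complement, where $A$ has no eigenvalue in $[a,b]$. The difference $A-A'$ is block diagonal, so its norm is at most $\varepsilon$. There are at most $n$ columns, so $\|V-V^\circ\|_F\le\varepsilon$.
\end{proof}

We use two results from the literature.

\begin{lemma}[{\cite{Cohen}}]\label{lem:cohen}
For $d\le n$ and $0<\delta'<1/2$, one can sample a real $n\times p$ matrix $\Omega$, with $p=O(d\log(d/\delta'))$, having $s=O(\log(d/\delta'))$ nonzero entries $\pm s^{-1/2}$ in each row, with the following property. For any fixed subspace of $\mathbb R^n$ of dimension at most $d$, with probability at least $1-\delta'$ all vectors $x$ in it satisfy $\frac12\|x\|\le\|\Omega^*x\|\le\frac32\|x\|$.
\end{lemma}

The real and imaginary parts of $r$ consecutive eigenvectors span a real subspace of dimension at most $2r$, and there are at most $n$ such subspaces. Take $\delta'=\delta/(10n)$. Then $p=\Ot(r)$, and with probability at least $1-\delta/10$,
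\begin{equation}\label{embed}
\tfrac12\|x\|\le\|\Omega^*x\|\le\tfrac32\|x\|\quad\text{for all $i$ and all }x\in\operatorname{span}\{v_i,\dots,v_{i+r-1}\}.
\end{equation}
We then call $\Omega$ a \emph{sketch of capacity $r$}. It satisfies $\|\Omega\|\le\|\Omega\|_F=\sqrt n$, and a product with $\Omega$ or $\Omega^*$ costs $\Ot(n)$. Applying \eqref{embed} to each eigenvector gives, for every function $h\ge0$,
\begin{equation}\label{trace}
\tfrac14\tr h(A)\le\tr\bigl(\Omega^*h(A)\Omega\bigr)\le\tfrac94\tr h(A).
\end{equation}

\begin{lemma}[{\cite[Theorem 4.2]{Shah}}]\label{lem:dense}
Given a Hermitian $H$ of order $p$ and $0<u<1/2$, a randomized algorithm computes, with high probability, a real diagonal $D$ and a matrix within $u$ of a unitary $U$ such that $\|H-UDU^*\|\le u\|H\|$. It uses $p^\omega\operatorname{polylog}(p/u)$ bit operations.
\end{lemma}

The output can be checked by matrix products. By repetition, we may assume that all calls to this solver succeed together with probability at least $1-\delta/10$.

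The next lemma is Wegner's estimate \cite{Wegner}, combined with a concentration bound.

\begin{lemma}\label{lem:wegner}
Let $A_0$ be Hermitian, and let $D$ be diagonal with independent real entries whose densities are at most $\varphi$. With probability at least $1-\delta'$, a fixed interval of length $\eta$ contains at most $\pi\varphi n\eta+\sqrt{(n/2)\log(1/\delta')}$ eigenvalues of $A_0+D$.
\end{lemma}

\begin{proof}
Let $z$ be the midpoint of the interval plus $\mathrm i\eta/2$. The count is at most $\eta\Imag\tr(A_0+D-z)^{-1}$. By the Schur complement formula, the $i$-th diagonal entry of the resolvent is $(D_{ii}-w)^{-1}$, where $\Imag w>0$ and $w$ is independent of $D_{ii}$. Since $\int_{\mathbb R}\Imag(t-w)^{-1}dt=\pi$, the expected count is at most $\pi\varphi n\eta$. Changing one $D_{ii}$ changes the count by at most one, by interlacing. McDiarmid's inequality \cite{McD} therefore bounds the probability of exceeding the mean by $t$ by $\exp(-2t^2/n)$.
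\end{proof}

\subsection{Polynomial filtering}

The \emph{angle} of $x\in[-1,1]$ is $\theta=\arccos x$. Let $N$ be a power of two, let $\ell\ge2$ be an integer, and put
\[
\Delta=\pi/N,\qquad K=\ell N,\qquad \kappa=\exp(-\ell),\qquad t_i=\Delta\min\{\max\{i,0\},N\}.
\]
For $j=0,\dots,N$, let $s_j$ be the step function that equals one when $|\theta-j\Delta|\le2\Delta$ and zero otherwise. Its Chebyshev coefficients are
\[
c_{j,0}=\frac{t_{j+2}-t_{j-2}}\pi,\qquad c_{j,k}=\frac{2(\sin kt_{j+2}-\sin kt_{j-2})}{\pi k},\quad k\ge1.
\]
These are the expansions used in \cite{JZ,XNLZ}. To obtain exponential accuracy, we damp them by the Gaussian factors $d_k=\exp(-k^2\Delta^2/(4\ell))$ and define
\begin{equation}\label{filters}
h_j(x)=\sum_{k=0}^\infty c_{j,k}d_kT_k(x),\qquad \rho_j(x)=\sum_{k=0}^Kc_{j,k}d_kT_k(x).
\end{equation}
The \emph{core} of filter $j$ consists of the points with $|\theta-j\Delta|\le\Delta$. Its \emph{window} consists of those with $|\theta-j\Delta|<3\Delta$.

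\section{Slicing with Multiplexed Polynomial Filtering}\label{sec:poly}

In this section, we first bound the error of the filters. We then show how to solve one slice from small matrices and how to share the filtering among slices. Finally, we choose the parameters adaptively and bound the total cost.

\subsection{Accuracy of the filters}

\begin{lemma}\label{lem:filter}
On $[-1,1]$ we have $0\le h_j\le1$ and $|\rho_j-h_j|\le\kappa$. Moreover, $h_j\ge1-\kappa$ on the core and $h_j\le\kappa$ outside the window.
\end{lemma}

\begin{proof}
Let $Z$ be normal with mean zero and variance $\Delta^2/(2\ell)$. Since $\mathbb E\cos k(\theta+Z)=d_k\cos k\theta$, we have $h_j(\cos\theta)=\mathbb E\,s_j(\cos(\theta+Z))\in[0,1]$. The angle of $\cos(\theta+Z)$ differs from $\theta$ by at most $|Z|$, and $\Pr(|Z|\ge\Delta)\le\kappa$. This proves the bounds on the core and outside the window. Finally,
\[
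|\rho_j-h_j|\le\frac4\pi\sum_{k>K}\frac{d_k}k\le\frac4{\pi K^2}\int_K^\infty t\exp\Bigl(-\frac{t^2\Delta^2}{4\ell}\Bigr)dt=\frac8{\pi^3\ell}\exp\Bigl(-\frac{\pi^2\ell}4\Bigr)\le\kappa.\qedhere
\]
\end{proof}

\subsection{Extraction without spurious eigenvalues}

This subsection applies to rational as well as polynomial filters. Let $\Omega$ be a sketch of capacity $r$, let $0<g\le1$, and put
\begin{equation}\label{params}
\zeta=\frac{\varepsilon}{20n^2},\qquad \tau=\frac{g^2\zeta}{200}.
\end{equation}
We call a slice $(\xi,\xi')$ and a function $h$ from the spectrum to $[0,1]$ \emph{admissible} if
\begin{enumerate}
\item both cuts are at distance at least $g$ from the spectrum;
\item $h\ge1-\kappa$ at the eigenvalues in the slice;
\item $h\le\kappa$ outside a set of at most $r$ consecutive eigenvalues that includes those in the slice.
\end{enumerate}
The distance $g$ will come from a random choice of cuts. The filter does not have to resolve it, and it enters the cost only through $\log(1/g)$. Define
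\[
G_s=\Omega^*h(A)A^s\Omega,\qquad s=0,1,2.
\]

\begin{algorithm}[ht]
\caption{Extraction of one slice from its sketch.}\label{alg:extract}
\begin{algorithmic}[1]
\REQUIRE The $p\times p$ matrices $G_0,G_1,G_2$, the cuts $\xi<\xi'$, and $\tau$.
\ENSURE Eigenvalues $\Lambda$ and a coefficient matrix $C$.
\STATE $W=(G_0+\tau^2I)^{-1/2}$.
\STATE $H=W\bigl(G_2-(\xi+\xi')G_1+\xi\xi'G_0+\tau^2I\bigr)W$.
\STATE Compute an orthonormal basis $Z_0$ of the negative eigenspace of $H$.
\STATE Diagonalize $Z_0^*WG_1WZ_0=U\Lambda U^*$ and set $C=WZ_0U$.
\end{algorithmic}
\end{algorithm}

The following lemma shows that Algorithm~\ref{alg:extract} finds the exact number of eigenvalues in the slice, and that the vectors $h(A)\Omega C$ are already nearly orthonormal.

\begin{lemma}\label{lem:exact}
Let the slice and $h$ be admissible, with $n\kappa\le\tau^2$, and let the slice contain $m$ eigenvalues. Then $H$ has exactly $m$ negative eigenvalues, and none in $(-g^2/2,g^2)$. For any orthonormal basis $Z$ of the negative eigenspace, the matrix $C=WZ$ satisfies
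\[
\|h(A)\Omega C-V^\circ\|\le3\zeta,\qquad \|C^*G_1C-(V^\circ)^*AV^\circ\|\le4\zeta
\]
for some orthonormal basis $V^\circ$ of the invariant subspace of the slice.
\end{lemma}

\begin{proof}
Let $(\Lambda_0,V_0)$ be the eigenpairs in the slice, let $q(x)=(x-\xi)(x-\xi')$, and set
\[
B=\begin{bmatrix}q(A)&0\\0&I_p\end{bmatrix},\qquad
Y=\begin{bmatrix}h(A)^{1/2}\Omega\\ \tau I_p\end{bmatrix},\qquad
Q=YW,\qquad \widehat V=\begin{bmatrix}V_0\\0\end{bmatrix}.
\]
Then $Q^*Q=I$ and $H=Q^*BQ$. The matrix $B$ has norm at most $16$. It has $m$ eigenvalues at most $-g^2$, with eigenvectors $\widehat V$, and all its other eigenvalues are at least $g^2$. By interlacing,
\begin{equation}\label{interlace}
\text{at most $m$ eigenvalues of $H$ are smaller than $g^2$.}
\end{equation}
This settles the case $m=0$, so let $m\ge1$.

We first show that the range of $Q$ nearly contains $\widehat V$. Let $V_1$ hold the consecutive eigenvectors in condition 3. By \eqref{embed}, $V_1^*\Omega$ has full row rank and $\|(V_1^*\Omega)^+\|\le2$. Hence
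\[
R=(V_1^*\Omega)^+V_1^*V_0\,h(\Lambda_0)^{-1/2}
\]
satisfies $\|R\|\le3$ and $V_1V_1^*h(A)^{1/2}\Omega R=V_0$. The remaining part of $h(A)^{1/2}\Omega R$ has norm at most $3\sqrt{\kappa n}\le3\tau$, and $\|\tau R\|\le3\tau$. Therefore
\begin{equation}\label{near}
\|(I-QQ^*)\widehat V\|\le\|YR-\widehat V\|\le5\tau.
\end{equation}

Next put $F=Q^*\widehat V$. Since $B\widehat V=\widehat Vq(\Lambda_0)$, we have
\[
HF-Fq(\Lambda_0)=-Q^*B(I-QQ^*)\widehat V,
\]
and the right side has norm at most $80\tau$. Let $Z_-$ and $Z_+$ hold orthonormal eigenvectors of $H$ with eigenvalues at most $-g^2/2$ and larger than $-g^2/2$, respectively. Multiplication by $Z_+^*$ gives a Sylvester equation for $Z_+^*F$. The spectra of its two Hermitian coefficients lie in half-lines at distance $g^2/2$, so $\|Z_+^*F\|\le160\tau/g^2$ \cite{DK}. With \eqref{near},
\begin{equation}\label{angle}
\|(I-QZ_-Z_-^*Q^*)\widehat V\|\le5\tau+160\tau/g^2\le\zeta<1.
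\end{equation}
Thus $Z_-$ has at least $m$ columns. Together with \eqref{interlace}, this proves the claims about the eigenvalues of $H$.

Let $X=QZ$. The ranges of $X$ and $\widehat V$ both have dimension $m$, and \eqref{angle} bounds the sine of their largest principal angle by $\zeta$. Hence $\|X-\widehat VU_0\|\le2\zeta$ for some unitary $U_0$. Put $V^\circ=V_0U_0$. The upper block of $X$ is $X_1=h(A)^{1/2}\Omega C$, and it satisfies $\|X_1\|\le1$ and $\|X_1-V^\circ\|\le2\zeta$. Since $C^*G_1C=X_1^*AX_1$, the second bound follows. The first follows from
\[
\|h(A)^{1/2}X_1-V^\circ\|\le\|X_1-V^\circ\|+\|(h(A)^{1/2}-I)V^\circ\|\le2\zeta+\kappa.\qedhere
\]
\end{proof}

We now allow errors in the filter and in the arithmetic.

\begin{lemma}\label{lem:inexact}
There is an absolute constant $c_0$ with the following property. Let the slice and $h$ be admissible, let $\kappa\le(\tau/n)^{c_0}$, and let $\|\rho(A)-h(A)\|\le\kappa$. Given Hermitian approximations to $\Omega^*\rho(A)A^s\Omega$, $s=0,1,2$, with errors at most $\kappa$, Algorithm~\ref{alg:extract} can be run in $p^\omega\operatorname{polylog}(p/\kappa)$ bit operations so that its computed output satisfies
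\begin{equation}\label{local}
\|\rho(A)\Omega C-V^\circ\|\le4\zeta,\qquad \|\Lambda-(V^\circ)^*AV^\circ\|\le5\zeta,\qquad \|C\|\le2/\tau
\end{equation}
for some orthonormal basis $V^\circ$ of the invariant subspace of the slice.
\end{lemma}

\begin{proof}
Call an error \emph{small} if it is at most $(n/\tau)^{O(1)}\kappa$, with an exponent independent of $c_0$. The input differs from $G_s$ by at most $(n+1)\kappa$, and $\|G_s\|\le n$. Use Lemma~\ref{lem:dense} with $u=\kappa$ in lines 1, 3, and 4.

The inverse square root has Lipschitz constant $O(\tau^{-3})$ on Hermitian matrices bounded below by $\tau^2I/2$. Thus the errors in $W$ and $H$ are small. By Lemma~\ref{lem:exact}, the spectrum of $H$ is at distance at least $g^2/2\ge\tau$ from zero. For large $c_0$, Weyl's inequality shows that line 3 finds the correct number of columns. By the $\sin\Theta$ theorem \cite{DK}, these columns are within a small error of an exact orthonormal basis $Z_0$ of the negative eigenspace. Line 4 returns, up to a small error, an exactly unitary $U$ for which $U^*Z_0^*WG_1WZ_0U-\Lambda$ is small.

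Apply Lemma~\ref{lem:exact} to $Z=Z_0U$. The computed $C$ is within a small error of $WZ$, and $\|WZ\|\le1/\tau$. Hence replacing $h$ by $\rho$ also causes a small error. For large $c_0$, all these errors sum to at most $\zeta$.
\end{proof}

In both of our algorithms $g\ge(\varepsilon\delta/n)^{O(1)}$. We may therefore fix $\ell=O(\log(n/(\varepsilon\delta)))$ so that Lemma~\ref{lem:inexact} applies. Each slice then needs $\Ot(r^\omega)$ dense work, with no factor $n$.

\subsection{Multiplexed filtering}

It remains to form the vectors $\rho_j(A)\Omega C_j$ for all slices $j$. Multiplying each tall block $\rho_j(A)\Omega$ by $C_j$ is as costly as orthogonalization. Filtering each block $\Omega C_j$ separately is as costly as ordinary slicing. We avoid both by means of the maps
\begin{equation}\label{maps}
x\mapsto\bigl(\rho_j(A)x\bigr)_{j=0}^N,\qquad (y_j)_{j=0}^N\mapsto\sum_{j=0}^N\rho_j(A)y_j.
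\end{equation}

\begin{lemma}\label{lem:maps}
Let $N\le n^{O(1)}$. For inputs of norm $\exp(O(\ell))$, each map in \eqref{maps} can be evaluated to any prescribed accuracy $\exp(-O(\ell))$ with $K$ MVs, and in $\Ot(NM)$ bit operations in total.
\end{lemma}

\begin{proof}
The $(N+1)\times(K+1)$ matrix $\Gamma=(c_{j,k}d_k)$ can be applied in $O(K+N\log N)$ arithmetic operations. Scale entry $k\ge1$ by $2d_k/(\pi k)$, and add the entries whose indices agree modulo $2N$. An FFT of length $2N$ gives the sine sums at all $t_i$. Take their differences and add the term $k=0$. Transposing these steps applies $\Gamma^T$ at the same cost.

For the first map, generate $T_k(A)x$, $0\le k\le K$, by the three-term recurrence, and apply $\Gamma$ in each of the $n$ coordinates. For the second, use $\Gamma^T$ to form $z_k=\sum_jc_{j,k}d_ky_j$. Then run Clenshaw's recurrence with these vector coefficients:
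\[
w_{K+1}=w_{K+2}=0,\qquad w_k=2Aw_{k+1}-w_{k+2}+z_k,\quad k=K,\dots,1.
\]
The result is $Aw_1-w_2+z_0=\sum_kT_k(A)z_k=\sum_j\rho_j(A)y_j$.

An error in the forward recurrence is propagated by Chebyshev polynomials of the second kind, whose norms at $A$ are at most $K+1$. An error in Clenshaw's recurrence is equivalent to a change in $z_k$, and $\|T_k(A)\|\le1$. The FFT magnifies errors by at most a power of $N$. Intermediate values are bounded in the same way, so $O(\ell)$ bits suffice.
\end{proof}

Composing the two maps recovers the individual terms of the sum.

\begin{lemma}\label{lem:mux}
Let $J'$ be a set of at most $n$ indices that are congruent modulo $4$. For $j\in J'$, let $u_j$ be a unit vector in the invariant subspace of core $j$, and suppose that $\|\rho_j(A)y_j-u_j\|\le\eta$. Then $z=\sum_{j\in J'}\rho_j(A)y_j$ satisfies
\[
\|\rho_j(A)z-u_j\|\le2n(\eta+\kappa),\qquad j\in J'.
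\]
\end{lemma}

\begin{proof}
For distinct $i,j\in J'$, core $i$ lies outside window $j$. Lemma~\ref{lem:filter} gives $\|\rho_j(A)u_i\|\le2\kappa$, $\|\rho_j(A)u_j-u_j\|\le2\kappa$, and $\|\rho_j(A)\|\le2$. Since $\|z-\sum_iu_i\|\le n\eta$, the triangle inequality proves the bound.
\end{proof}

\subsection{Adaptive algorithm and its cost}

Let $\alpha=\arccos a$ and $\beta=\arccos b$. Let $\nu_N$ be the largest number of eigenvalues whose angles lie in one closed subinterval of $[\beta-7\Delta,\alpha+7\Delta]$ of length $\Delta$. If there are none, put $\nu_N=1$. Define
\begin{equation}\label{work}
\mathcal W_N=N\nu_NM+\bigl(1+N(\alpha-\beta)\bigr)\nu_N^\omega .
\end{equation}
Let $J_N\subset\{0,\dots,N\}$ contain every $j$ for which $j\Delta$ is within $\Delta$ of $[\beta,\alpha]$, and no $j$ for which this distance exceeds $2\Delta$. Then $|J_N|\le5+N(\alpha-\beta)/\pi$.

The counts $\nu_N$ are unknown. We select the degree and the capacity by trace estimation, as is customary for eigenvalue counts \cite{DPS}.

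\begin{lemma}\label{lem:adapt}
Let $\mathcal W=\min_N\mathcal W_N$, where $N$ ranges over the powers of two. With probability at least $1-\delta/10$, one can find, in $\Ot(\mathcal W)$ bit operations, $N=O(n^2)$ and $1\le r\le n$ such that every window $j\in J_N$ contains at most $r$ eigenvalues and
\[
NrM+|J_N|r^\omega=O(\mathcal W).
\]
\end{lemma}

\begin{proof}
Draw a sketch $\Omega_1$ of capacity one. For a given $N$, Lemma~\ref{lem:maps} yields numbers $m_j$ within $1$ of $\tr(\Omega_1^*h_j(A)\Omega_1)$, for all $j$, at cost $\Ot(NM)$. Set
\[
r_N=\min\bigl\{n,\lceil24(2+\max_jm_j)\rceil\bigr\},
\]
where the maximum is over indices within $2$ of $J_N$. By \eqref{trace} and Lemma~\ref{lem:filter}, core $j$ contains at most $8(m_j+1)$ eigenvalues. Window $j$ is covered by those of the cores $j-2$, $j$, $j+2$ that exist. Hence $r_N$ bounds the required window counts. Conversely, each index in the maximum satisfies $\tr h_j(A)\le6\nu_N+n\kappa$, so $r_N=O(\nu_N)$. Thus $E_N=Nr_NM+|J_N|r_N^\omega$ is $O(\mathcal W_N)$.

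Compute $E_N$ for $N=1,2,4,\dots$, and stop as soon as $NM$ is at least the smallest value $E$ found so far. Return the parameters that attain $E$. Every untested $N'$ has $\mathcal W_{N'}\ge N'M\ge E$, so $E=O(\mathcal W)$. The last tested $N$ satisfies $NM\le2E$, because $E_N\ge NM$ and the search did not stop at $N/2$. The search therefore costs $\Ot(E)$. Finally, $E\le E_1\le nM+2n^3$ gives $N=O(n^2)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Spectrum slicing with multiplexed polynomial filtering.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An MV routine for $A$, the interval $[a,b]$, and $\varepsilon,\delta$.
\ENSURE An $\varepsilon$-solution $(\Lambda,V)$.
\STATE Choose $N$ and $r$ by Lemma~\ref{lem:adapt}. Draw a new sketch $\Omega$ of capacity $r$.
\STATE Draw $\xi_j$ uniformly from $[\cos t_{j+1},\cos t_j]$ for $0\le j<N$. Set $\xi_{-1}=2$ and $\xi_N=-2$.
\STATE Apply the first map in \eqref{maps} to the columns of $[\Omega,A\Omega,A^2\Omega]$. Form $\Omega^*\rho_j(A)A^s\Omega$ for $j\in J_N$ and $s=0,1,2$.
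\STATE For $j\in J_N$, obtain $(\Lambda_j,C_j)$ from Algorithm~\ref{alg:extract} on the slice $(\xi_j,\xi_{j-1})$.
\FOR{$i=0,1,2,3$ and $l=1,\dots,r$}
\STATE $J'=\{j\in J_N:\ j\equiv i\pmod 4,\ C_j\text{ has at least $l$ columns}\}$.
\STATE $z=\sum_{j\in J'}\rho_j(A)\Omega(C_j)_{:,l}$, by the second map in \eqref{maps}.
\STATE $(V_j)_{:,l}=\rho_j(A)z$ for all $j\in J'$, by the first map in \eqref{maps}.
\ENDFOR
\STATE Return the pairs with values in $[a,b]$, or all pairs for a full diagonalization.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Let $A$ be Hermitian with $\|A\|\le1$ and MV cost $M\ge n$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\varepsilon$-solution of \eqref{problem} in
\[
\Ot\Bigl(\min_{N=1,2,4,\dots}\bigl\{N\nu_NM+\bigl(1+N(\alpha-\beta)\bigr)\nu_N^\omega\bigr\}\Bigr)
\]
bit operations. For $[a,b]=[-1,1]$, it returns an $\varepsilon$-diagonalization at this cost.
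\end{theorem}

\begin{proof}
Each interval in line 2 has length at least $1-\cos\Delta\ge2/N^2$. A given cut is therefore within $g$ of the spectrum with probability at most $gnN^2$. Take $g=\delta/(10nN^3)$. With probability at least $1-\delta$, all cuts are at distance at least $g$ from the spectrum, Lemma~\ref{lem:adapt} succeeds, \eqref{embed} holds, and all dense solves succeed. Assume these events.

The slices are disjoint, and the eigenvalues in slice $j$ lie in core $j$. Hence the slices with $j\in J_N$ contain all eigenvalues in $[a,b]$. By Lemmas~\ref{lem:filter} and~\ref{lem:adapt}, each of them is admissible with $h=h_j$. Thus \eqref{local} holds for a basis $V_j^\circ$, and $C_j$ has at most $r$ columns. Lemma~\ref{lem:mux} with $\eta=4\zeta$ shows that each computed column differs from the corresponding column of $V_j^\circ$ by at most
\[
8n\zeta+2n\kappa+\zeta\le11n\zeta\le\varepsilon/\sqrt n.
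\]
Here the term $\zeta$ covers the rounding errors in lines 7 and 8. Lemma~\ref{lem:join} now proves correctness.

After line 1, the maps \eqref{maps} are evaluated $3p+8r=\Ot(r)$ times. Each evaluation is accompanied by at most $N+1$ products with $\Omega$ or $\Omega^*$. By Lemma~\ref{lem:maps}, this work is $\Ot(NrM)$. Line 4 costs $\Ot(|J_N|r^\omega)$. Lemma~\ref{lem:adapt} gives the stated bound.
\end{proof}

\begin{corollary}\label{cor:density}
Let $A$ be as in Theorem~\ref{thm:poly}, and put $\sigma=(\omega-2)/(\omega-1)$. If every interval of length $n^{-\sigma}$ contains $\Ot(n^{1-\sigma})$ eigenvalues, then an $\varepsilon$-diagonalization is computed in $\Ot(nM)$ bit operations with probability at least $1-\delta$. One has $\sigma=1/2$ for $\omega=3$ and $\sigma<0.28$ for $\omega=2.38$.
\end{corollary}

\begin{proof}
Take $N\in[n^\sigma,2n^\sigma)$. Since the cosine is $1$-Lipschitz, $\nu_N=\Ot(n^{1-\sigma})$. The two terms of \eqref{work} are $\Ot(nM)$ and $\Ot(n^{\sigma+(1-\sigma)\omega})=\Ot(n^2)$.
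\end{proof}

A density bound at one scale implies the bound at every coarser scale, so the corollary contains the first statement of the introduction. Its hypothesis holds for the Anderson model on any graph of bounded degree. More generally, let $A=A_0+D$ have norm at most one, where $A_0$ is fixed and $D$ has independent diagonal entries with bounded densities. Lemma~\ref{lem:wegner}, applied to $O(\sqrt n)$ intervals, verifies the hypothesis with $\sigma=1/2$ with high probability.

\begin{remark}
Suppose that $[a,b]$ contains $e$ eigenvalues, and that for some $N\ge1/(\alpha-\beta)$ they are evenly spread, in the sense that $\nu_N=O(e/(N(\alpha-\beta)))$ and $\nu_N\le\sqrt n$. Theorem~\ref{thm:poly} then gives $\Ot(eM/(\alpha-\beta))$. Up to logarithmic factors, this is the cost of the first filtering step alone in \cite{XNLZ}. The usual term $ne^2$ is absent.
\end{remark}

\begin{remark}
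Under the density bound with $\sigma=1/2$, lines 1--4 with $N$ fixed near $\sqrt n$ also give a fast transform. The matrices $C_j$ occupy $\Ot(n^{3/2})$ bits. By \eqref{local}, the unitary matrix $V^\circ$ is within $4\zeta\sqrt n$ of $[\rho_j(A)\Omega C_j]_j$. One evaluation of a map in \eqref{maps} therefore applies $V^\circ$ or its adjoint to a unit vector, with error $\varepsilon$, in $\Ot(\sqrt n\,M)$ bit operations.
\end{remark}

\section{Sparse matrices from meshes}\label{sec:mesh}

The bound in Theorem~\ref{thm:poly} deteriorates when very many eigenvalues lie in a short interval. A rational filter can isolate such an interval with few poles. In this section, we combine Algorithm~\ref{alg:extract} with nested dissection \cite{George,LRT} and remove every assumption on the distribution of the eigenvalues.

\subsection{Shifted solves for a block of vectors}

Fix $\gamma\in[1/2,1)$. A \emph{$\gamma$-dissection} of the graph of $A$ is a rooted tree whose nodes $t$ carry vertex sets $S_t$ and nonempty separators $\Sigma_t\subset S_t$. The root carries all vertices, and the children of $t$ carry the connected components of $S_t\setminus\Sigma_t$. We require that $|\Sigma_t|=O(|S_t|^\gamma)$ and that each child has at most $c|S_t|$ vertices, for a constant $c<1$. The tree then has $O(\log n)$ levels.

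Planar graphs have such dissections with $\gamma=1/2$ \cite{LT}. Well-shaped meshes in dimension $d\ge2$, and subsets of $\mathbb Z^d$ with couplings of bounded range, have them with $\gamma=1-1/d$ \cite{MTTV}. In these cases the dissection is found in nearly linear time, using the vertex coordinates for meshes. We assume in this section that
\begin{equation}\label{graph}
\text{the graph of $A$ is planar or has bounded degree, and a $\gamma$-dissection is given.}
\end{equation}
In particular, $\nnz(A)=O(n)$. Put $\mathcal T=n+n^{\gamma(\omega-1)}$. The counting argument in the next lemma follows Gilbert and Tarjan \cite{GT}.

\begin{lemma}\label{lem:solve}
Assume \eqref{graph}. Let $X$ be $n\times p$, and let $\|X\|$, $|z|$, and $1/|\Imag z|$ be at most $\exp(O(\ell))$. Then $(A-zI)^{-1}X$ can be computed to any prescribed accuracy $\exp(-O(\ell))$ in $\Ot((p+n^\gamma)\mathcal T)$ bit operations.
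\end{lemma}

\begin{proof}
Let $F_t$ consist of $\Sigma_t$ and the vertices outside $S_t$ that are adjacent to $S_t$. The latter belong to separators of ancestors of $t$. The sizes of these separators are bounded by a geometric sequence, so $|F_t|=O(n^\gamma)$.

Eliminate the separators level by level, starting with the deepest. When $\Sigma_t$ is reached, its rows and columns are supported in $F_t$. Split all products into square blocks of order $|\Sigma_t|$. The inversion of the pivot, the Schur update, and the two substitutions then cost
\[
\Ot\bigl((p+|F_t|)\,|F_t|\,|\Sigma_t|^{\omega-2}\bigr).
\]
For the operation count, it suffices to prove
\begin{equation}\label{fronts}
\sum_t|F_t|\,|\Sigma_t|^{\omega-2}=\Ot(\mathcal T).
\end{equation}

Fix a level and a power of two $m\le n$. Consider the nodes on this level with $m\le|S_t|<2m$; there are at most $n/m$ of them. Their sets $F_t$ lie in the union $\mathcal U$ of the separators of all nodes with at least $m$ vertices. The sets $S_t$ on any one level are disjoint, so $|\mathcal U|=O(nm^{\gamma-1}\log n)$.

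The sum of $|F_t\setminus\Sigma_t|$ over the chosen nodes counts adjacencies between their sets $S_t$ and vertices of $\mathcal U$ on higher levels. For bounded degree, this number is $O(|\mathcal U|)$. For a planar graph, contract each connected set $S_t$ to a vertex; the root contributes no adjacency and can be omitted. The adjacencies become edges of a simple planar graph, so their number is $O(|\mathcal U|+n/m)$. In both cases, the chosen nodes contribute
\[
\Ot\bigl(nm^{\gamma-1}m^{\gamma(\omega-2)}\bigr)=\Ot\bigl(nm^{\gamma(\omega-1)-1}\bigr)=\Ot(\mathcal T).
\]
Summing over the levels and over $m$ proves \eqref{fronts}.

It remains to bound the precision. Every principal submatrix of $A-zI$ has an inverse of norm at most $1/|\Imag z|$. The inverse of each pivot is a block of such an inverse. Hence all exact Schur complements, inverse pivots, and intermediate right-hand sides have norm $\exp(O(\ell))$. Each level therefore magnifies sufficiently small errors by at most $\exp(O(\ell))$, and $O(\ell\log n)$ bits suffice. A pivot $P$ is inverted with $\Ot(1)$ matrix products by the iteration $Y\leftarrow Y(2I-PY)$, started at $P^*/\|P\|_F^2$. Its residual $I-PY$ starts with norm at most $1-\exp(-O(\ell))$ and is squared at each step, up to rounding.
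\end{proof}

\subsection{Accuracy of the rational filter}

We use a standard sinc quadrature for the sign function \cite{Stenger}:
\[
f(x)=\frac1{\pi\ell}\sum_{|k|\le3\ell^2}\Bigl(\frac{y_k}{x-\mathrm iy_k}+\frac{y_k}{x+\mathrm iy_k}\Bigr),\qquad y_k=\exp(k/\ell).
\]

\begin{lemma}\label{lem:sign}
For real $x$ with $\kappa\le|x|\le1/\kappa$, we have $|f(x)-\sign x|\le\kappa$.
\end{lemma}

\begin{proof}
The $k$-th summand equals $\sign(x)\sech(k/\ell-y)$, where $y=\log|x|\in[-\ell,\ell]$. Poisson summation gives
\[
\frac1{\pi\ell}\sum_{k\in\mathbb Z}\sech(k/\ell-y)=1+2\sum_{m\ge1}\sech(\pi^2\ell m)\cos(2\pi\ell my),
\]
which is within $5\exp(-\pi^2\ell)$ of one. Since $\sech t\le2\exp(-|t|)$, the terms with $|k|>3\ell^2$ contribute at most $(4/\pi)\exp(-2\ell)$. The two errors sum to at most $\kappa$.
\end{proof}

Consider a slice whose cuts are at distance at least $g\ge\kappa$ from the spectrum, and let $h$ be its indicator function. Then
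\begin{equation}\label{rational}
\rho(x)=\tfrac12\bigl(f(x-\xi)-f(x-\xi')\bigr)
\end{equation}
satisfies $\|\rho(A)-h(A)\|\le\kappa$. It has $O(\ell^2)$ poles, to each of which Lemma~\ref{lem:solve} applies. The slice and $h$ are admissible whenever the slice contains at most $r$ eigenvalues.

\subsection{Adaptive slicing and its cost}

The slices should contain about $n^\gamma$ eigenvalues. This is enough to amortize a factorization, and few enough to keep Algorithm~\ref{alg:extract} cheap. Larger clusters are split by a small random perturbation, a device also used in \cite{BGKS,PV}.

\begin{theorem}\label{thm:mesh}
Let $A$ be Hermitian with $\|A\|\le1$, assume \eqref{graph}, and let $e$ be the number of eigenvalues in $[a-\varepsilon,b+\varepsilon]$. With probability at least $1-\delta$, an $\varepsilon$-solution of \eqref{problem} can be computed in
\[
\Ot\bigl((e+n^\gamma)(n+n^{\gamma(\omega-1)})\bigr)
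\]
bit operations, and an $\varepsilon$-diagonalization in $\Ot(n^2+n^{1+\gamma(\omega-1)})$ bit operations. The latter bound is $\Ot(n^2)$ for planar graphs with $\gamma=1/2$ and $\omega=3$, and for well-shaped three-dimensional meshes of bounded degree with $\gamma=2/3$ and $\omega\le5/2$.
\end{theorem}

\begin{proof}
Let $D$ be diagonal with independent entries uniform on $[-\varepsilon/4,\varepsilon/4]$, and put $\widehat A=(A+D)/2$, so that $\|\widehat A\|<1$. It suffices to compute an $(\varepsilon/4)$-solution for $\widehat A$ on $[a/2,b/2]$ and double its eigenvalues. This interval contains at most $e$ eigenvalues of $\widehat A$. In the rest of the proof, eigenvalues and sketches refer to $\widehat A$, and \eqref{params} is used with $\varepsilon/4$.

Draw $\xi$ uniformly from $[0,1]$. Consider the intervals obtained by repeatedly bisecting $(\xi-2,\xi+2)$, down to the length $\eta\in(\varepsilon/(2n),\varepsilon/n]$ that is a power of two. Their endpoints lie in $\xi+\eta\mathbb Z$. With probability at least $1-\delta/10$, this grid is at distance at least $g=\delta\eta/(20n)$ from the spectrum. By Lemma~\ref{lem:wegner} with $\varphi=4/\varepsilon$, with probability at least $1-\delta/10$ each of the $4/\eta$ shortest intervals contains at most
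\[
r_0=\Bigl\lceil\max\Bigl\{n^\gamma,\ 4\pi+\sqrt{\tfrac n2\log\tfrac{40}{\eta\delta}}\Bigr\}\Bigr\rceil=\Ot(n^\gamma)
\]
eigenvalues. Draw an independent sketch $\Omega$ of capacity $r=\min\{n,20r_0\}$. Assume these two events, \eqref{embed}, and the success of all dense solves.

Start with $(\xi-2,\xi+2)$, and process each interval as follows. Discard it if it does not meet $[a/2,b/2]$. Otherwise apply its filter \eqref{rational} to $\Omega$, and compute a number $\widetilde m$ within $1$ of $\tr(\Omega^*h(\widehat A)\Omega)$. Bisect the interval if $\widetilde m>4r_0$, and accept it as a slice otherwise.

If the interval contains $m$ eigenvalues, then \eqref{trace} gives
\[
m/4-1\le\widetilde m\le9m/4+1.
\]
An accepted slice therefore has $m\le r$, and a bisected interval has $m>r_0$. In particular, no interval of length $\eta$ is bisected. On each level, at most $e/r_0$ bisected intervals lie inside $[a/2,b/2]$, and at most two others meet it. Thus $\Ot(1+e/r_0)$ intervals are processed. The accepted slices are disjoint and admissible, and they contain all wanted eigenvalues. Their dependence on $\Omega$ is harmless, because \eqref{embed} holds for all sets of $r$ consecutive eigenvectors at once.

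For each accepted slice, form $\Omega^*\widehat A^s\rho(\widehat A)\Omega$, $s=0,1,2$, by sparse products. Run Algorithm~\ref{alg:extract}, form $\Omega C$, and apply the filter once more to obtain $\rho(\widehat A)\Omega C$. Lemmas~\ref{lem:inexact} and~\ref{lem:join} prove correctness.

For one interval, the filter applications cost $\Ot(n^\gamma\mathcal T)$ by Lemma~\ref{lem:solve}. The sparse products cost $\Ot(n^{1+\gamma})$, and the extraction costs $\Ot(n^{\gamma\omega})$. Both are $\Ot(n^\gamma\mathcal T)$. Multiplying by the number of intervals gives the first bound. For a diagonalization, discard no interval and no pair, and take $e=n$.
\end{proof}

\begin{remark}
If $\gamma(\omega-1)\le1$ and $e\ge n^\gamma$, the bound is $\Ot(ne)$, the cost of writing down $e$ vectors. This includes three-dimensional finite-difference Hamiltonians with arbitrary potentials and nonlocal terms of bounded range, as soon as $e\ge n^{2/3}$. With classical multiplication, full diagonalization in three dimensions costs $\Ot(n^{7/3})$.
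\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that spectrum slicing can diagonalize a Hermitian matrix with $O(n)$ nonzeros to high accuracy in nearly quadratic time, under either a coarse density bound (Corollary~\ref{cor:density}) or a separator condition that covers planar graphs and well-shaped three-dimensional meshes of bounded degree (Theorem~\ref{thm:mesh}). Extraction from a sparse sketch removes the orthogonalization of tall blocks and returns the exact number of eigenvalues in each slice. Multiplexing lets all slices share their polynomial recurrences. For algorithms that return the eigenvectors as a dense array, the resulting cost is optimal up to logarithmic factors.

These are complexity results. The logarithmic factors and the word length have not been optimized, and we report no experiments; a version for fixed double precision is a subject for future work. The main remaining question is whether $\Ot(n^2)$ bit operations suffice for sparse matrices that have neither small separators nor bounded spectral density.

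\end{document}
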